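# Delimiting the Gittins Index Theorem: Index Policies Require Recursive Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian multi-armed bandit is solved exactly by an index policy when the objective is a geometrically discounted sum. The classical converse, due to Berry and Fristedt, covers additive objectives with regular discount sequences, and leaves open which other objectives admit an optimal index. We answer this question for all continuous, strictly increasing utilities of a finite or infinite sequence of rewards in $[0,1]$. An optimal index policy exists if and only if the utility is a reward sum with a reward-dependent discount factor. For every other utility there are four arms that beat one another in a cycle, so that no index gets even the first pull right. For Bernoulli arms, we extend the classical converse to non-regular discount sequences. We also exhibit a non-recursive utility with an optimal index on Bernoulli arms, which shows that the main theorem needs more than binary rewards.

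## 1 Introduction

In a Bayesian bandit, an agent repeatedly pulls one of several independent arms and learns from the rewards it receives. Gittins and Jones (1974) showed that under geometric discounting it suffices to score each arm separately and pull the one with the highest score. Separate scoring is also the usual design of bandit algorithms when the horizon is finite or the agent cares about risk. Yet it has not been determined for which objectives this design can be exactly optimal. Scully and Terenin (2025) list "metrics beyond mean performance" among the open problems of the area. Which utilities of the reward sequence have an index theorem?

We prove that a continuous, strictly increasing utility $U$ has one exactly when

$$U(c,w_1,w_2,\dots)=r(c)+\gamma(c)\,U(w_1,w_2,\dots)\tag{1}$$

for some functions $r$ and $\gamma$ with $0\le\gamma<1$. We assume no additivity, stationarity or differentiability of $U$, and no particular form for the index.

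Section 2 gives a small example and Section 3 reviews earlier work. Section 4 proves the characterization, applies it to finite horizons and risk sensitivity, and then treats Bernoulli arms. Section 5 discusses implications and limits.

## 2 Motivation

Suppose an agent has two pulls and maximizes its expected total reward. Each of the following arms pays the same amount every time it is pulled. Arm $A$ pays $0.68$. Arm $B$ pays either $0$ or $1$, with equal prior odds. Arm $C$ pays either $0.5$ or $0.8$, again with equal odds. With an optimal second pull, the two-armed bandits have these values:

| Bandit | Better first pull | Worse first pull |
|---|---|---|
| $A,B$ | $A$: 1.360 | $B$: 1.340 |
| $B,C$ | $B$: 1.325 | $C$: 1.300 |
| $C,A$ | $C$: 1.390 | $A$: 1.360 |

No assignment of scores ranks $A$ above $B$, $B$ above $C$ and $C$ above $A$. Here we could find the cycle because the optimal policies are easy to compute. For a general utility they are unknown, and a violation of (1) may be visible only on one long, specific reward sequence. We will show that every violation nevertheless produces a cycle.

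## 3 Related work

The index theorem extends to pulls of random duration (Gittins, Glazebrook and Weber 2011), to state-dependent discounting (Sonin 2008), and to exponential utility of the total reward earned before termination (Denardo, Park and Rothblum 2007). The sufficiency of (1) belongs to this literature. Our contribution is its necessity. Cohen and Treetanthiploet (2022) obtain an index theorem for nonlinear expectations under a relaxed notion of optimality.

The closest earlier result is that of Berry and Fristedt (1985, Chapter 6). They consider Bernoulli arms and utilities $\sum_t\alpha_tw_t$ whose discount sequence is *regular*, meaning that its tail sums are log-concave. They show that the Gittins–Jones rule is always optimal only if the sequence is geometric. Regularity excludes power laws, present-biased discounting and nontrivial mixtures of geometric sequences. Lattimore (2016) shows that the finite-horizon Gittins index is suboptimal for Gaussian arms. Other limits on index rules concern switching costs (Banks and Sundaram 1994), deterministic scheduling (Rothkopf and Smith 1984) and Pandora's problem (Olszewski and Weber 2015). We know of no earlier converse for general utilities of a bandit's reward sequence.

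Recursive utility goes back to Koopmans (1960), and Epstein (1983) axiomatized the form (1) for lotteries. Pitis (2019, Theorem 3) derives a Bellman relation with a variable discount from dynamic consistency, using the fact that two linear representations of one order are affinely related. We use the same step in Theorem 1. Those works assume consistency across time, whereas we must deduce it from choices of the first pull. Controlling beliefs with vanishing prior weights, as in Subsection 4.3, is a device from equilibrium refinements (Kreps and Wilson 1982).

## 4 Theory

### 4.1 Preliminaries

Give $\Omega=[0,1]^{\mathbb N}$ the product topology. Juxtaposition denotes concatenation, and $z^\infty$ is a constant sequence. If $y$ is already infinite, $yz^\infty$ means $y$.

**Assumption.** The utility $U:\Omega\to\mathbb R$ is continuous. For some *horizon* $H\in\{1,2,\dots,\infty\}$, it is strictly increasing in each of the first $H$ coordinates and independent of the others.

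A *type* is a finitely supported distribution on $[0,1]$. An *arm* is a finitely supported prior over types, and a mixture of arms is the mixture of their priors. We write $[z]$ both for the type that always pays $z$ and for the arm known to have this type. A *bandit* is a list of $K$ arms. Their types are drawn independently once, and each pull yields an independent sample from the pulled arm's type.

A *policy* $\pi$ maps finite reward histories to arms. Its value $J$ is the expectation of $U$, so randomizing over policies does not help. In a two-armed bandit $(A,B)$, let $V_i(A,B)$ be the largest value $J(\pi;A,B)$ among policies that pull arm $i$ first. Put $\Delta=V_1-V_2$, and write $A\succ B$ if $\Delta(A,B)>0$.

Fix a finite set of possible rewards. We write $A_n\to A$ if the probability of every finite initial reward sequence converges. Policies form a compact space under pointwise convergence. Since $U$ is a uniform limit of functions of finitely many coordinates, $J$ is jointly continuous in the policy and the arms. Hence optimal policies exist, each $V_i$ is continuous, and a limit of optimal policies is optimal for the limiting arms. The same holds for the continuation utility $U(h\,\cdot)$ after a finite history $h$.

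An *index rule* gives each arm a score in a totally ordered set and pulls the highest-scoring arm, breaking ties by lowest label. The score may depend on $U$, on $K$, on the arm's label and prior, and on the entire history. It may not otherwise depend on the other arms' priors.

### 4.2 Cycles rule out indices

**Lemma 1.** *If $\succ$ has a cycle, then for each $K\ge2$ no index rule is optimal in all $K$-armed bandits.*

*Proof.* Pad each pair of consecutive arms in the cycle with $K-2$ copies of $[0]$. A pull of a padding arm can be replaced by a pull of either original arm whose result is then ignored. This does not lower the value. So padding leaves $V_1$ and $V_2$ unchanged, and starting with a padding arm is worth at most $\min(V_1,V_2)$. The unique optimal first pull is therefore preserved.

Traverse the cycle twice if its length is odd, and label its arms alternately 1 and 2. The initial scores of an optimal index rule must decrease weakly along the cycle, and strictly at each step from label 2 to label 1. This is impossible. ∎

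### 4.3 Scripted arms

Fix $c\in(0,1)$. We will perturb the known arm $[c]$ in a way that lets us dictate how an optimal agent responds to unexpected rewards.

Let $X\subset(0,1)\setminus\{c\}$ be finite. A *script* is a family $\mathcal S$ of nonempty subsets of $X$. For small $\eta>0$ and nonempty $S\subseteq X$, define a type $q_S$ as follows. With probability $\eta$ it pays a uniformly random element of $S$. Otherwise it pays $1$ if $S\in\mathcal S$, and $0$ if not.

The arm $A_\eta$ has prior weights proportional to $1$ on $[c]$ and to $\eta^{|S|}$ on each $q_S$. Thus $A_\eta\to[c]$ as $\eta\to0$.

A *test arm* is an arm that pays only rewards in $X$. Let $Y$ be the shortest nonempty prefix of its reward sequence whose set of values is not in $\mathcal S$. If there is no such prefix, $Y$ is the whole sequence.

Finally, for $0<\ell<c<u<1$, define the *probe* $B_p=p[u]+(1-p)[\ell]$, an arm whose type is revealed by one pull.

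**Lemma 2.** *Let $\mu$ be a test arm. Along a sequence $\eta\to0$, suppose that $0\le\varepsilon_\eta\le e^{-1/\eta}$ and that $p_\eta\in(0,1)$ converges to $p$. Let $\pi_\eta$ be optimal in the bandit $((1-\varepsilon_\eta)A_\eta+\varepsilon_\eta\mu,\;B_{p_\eta})$ among policies that pull arm $i$ first. Then*

$$J(\pi_\eta;\mu,B_{p_\eta})\to\begin{cases}\mathbb E_\mu\big[\,p\,U(Yu^\infty)+(1-p)\,U(Y\ell^\infty)\big]&\text{if }i=1,\\[2pt] p\,U(u^\infty)+(1-p)\,\mathbb E_\mu U(\ell Y\ell^\infty)&\text{if }i=2.\end{cases}$$

*Proof.* By compactness and continuity, it suffices to evaluate $J(\pi;\mu,B_p)$ for an arbitrary subsequential limit $\pi$ of $\pi_\eta$.

Consider a nonempty history $h$ of length less than $H$, consistent with $\pi$, in which arm 1 has paid only elements of $X$ and arm 2 has paid only $\ell$ or only $u$. For small $\eta$ in the subsequence, $h$ has positive probability under $\pi_\eta$ in the bandit for which $\pi_\eta$ is optimal. So the continuation of $\pi_\eta$ after $h$ is optimal for the posteriors at $h$. The continuation of $\pi$ is then optimal for the limits of these posteriors, which we now identify.

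If arm 1 has not been pulled, its limit is $[c]$. Suppose it has paid $m\ge1$ rewards whose set of values is $S$. Up to a common factor tending to 1, the joint probability of these rewards and the type $q_{S'}$ is $\eta^{|S'|}(\eta/|S'|)^m$ if $S'\supseteq S$, and zero otherwise. The type $[c]$ contributes nothing, and $\mu$ contributes at most $e^{-1/\eta}$. The posterior therefore concentrates on $q_S$. Its limit is $[1]$ if $S\in\mathcal S$, and $[0]$ if not.

Arm 2 pays in $\{\ell,u\}$, and its type is known whenever arm 1 has not been pulled, because $h$ is nonempty. In every case one limiting arm surely pays strictly more than the other, so $\pi$ must pull that arm.

Consequently, up to the horizon, $\pi$ behaves as follows in the bandit $(\mu,B_p)$. Once it starts arm 1, it continues until it has seen $Y$, and then pulls arm 2 forever. If it starts with arm 2, it stays there after seeing $u$ and switches at once after seeing $\ell$. This gives the stated values. ∎

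### 4.4 Two ways to lose a tie

We now compare two probes that are tied with $[c]$. One is probably slightly better than $c$, so pulling it first probably means that the other arm is never used. The other is probably slightly worse, so pulling it first probably delays the other arm by one step. For a finite or infinite sequence $y$, put

$$f(y)=U(yc^\infty),\qquad g(y)=U(cyc^\infty).$$

Up to a constant, $f$ is the cost of never receiving $y$, and $f-g$ is the cost of delaying it.

**Lemma 3.** *Suppose $\succ$ has no cycle of length four. For every script and all test arms $\mu,\nu$,*

$$(\mathbb E_\mu-\mathbb E_\nu)\,f(Y)>0\quad\Longrightarrow\quad(\mathbb E_\mu-\mathbb E_\nu)\,(f-g)(Y)\ge0 .$$

*Proof.* Put $\varepsilon=e^{-1/\eta}$ and

$$P_\eta=(1-\varepsilon)A_\eta+\varepsilon\mu,\qquad Q_\eta=(1-\varepsilon)A_\eta+\varepsilon\nu .$$

First fix $\ell$ and $u$. We have $\Delta([c],B_0)>0>\Delta([c],B_1)$. By continuity, for small $\eta$ there is $p_\eta\in(0,1)$ with

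$$\Delta(P_\eta,B_{p_\eta})+\Delta(Q_\eta,B_{p_\eta})=0.\tag{2}$$

Pass to a subsequence along which $p_\eta\to p$. Then $\Delta([c],B_p)=0$.

Write $B=B_{p_\eta}$. Let $\pi$ attain $V_i(A_\eta,B)$ and let $\pi'$ attain $V_i(P_\eta,B)$. Since $J$ is linear in the first prior,

$$J(\pi;\mu,B)\le\frac{V_i(P_\eta,B)-(1-\varepsilon)V_i(A_\eta,B)}{\varepsilon}\le J(\pi';\mu,B).$$

Lemma 2 applies to both bounds and gives them the same limit. Repeat this for $Q_\eta$, subtract, and use (2). We obtain

$$\Delta(P_\eta,B)=-\Delta(Q_\eta,B)=\tfrac{\varepsilon}{2}\big[(\mathbb E_\mu-\mathbb E_\nu)\,G(Y)+o(1)\big],\tag{3}$$

where

$$G(y)=p\,U(yu^\infty)+(1-p)\big[U(y\ell^\infty)-U(\ell y\ell^\infty)\big].$$

Next we locate $p$. In the bandit $([c],B_p)$,

$$V_2=p\,U(u^\infty)+(1-p)\,U(\ell c^\infty),\qquad U(c^\infty)\le V_1\le p\,U(cu^\infty)+(1-p)\,U(c^\infty).$$

So every $p$ with $V_1=V_2$ satisfies

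$$p\big[U(u^\infty)-U(cu^\infty)\big]\le(1-p)\big[U(c^\infty)-U(\ell c^\infty)\big]\le p\big[U(u^\infty)-U(c^\infty)\big].$$

All three brackets are positive. If $u\downarrow c$ with $\ell$ fixed, the second inequality forces $p\to1$, and hence $G\to f$. If $\ell\uparrow c$ with $u$ fixed, the first forces $p\to0$, and hence $G\to f-g$. By uniform continuity of $U$, both limits are uniform in $y$ and in the choice of the tie $p$.

Suppose the implication fails. Choose one pair $(\ell,u)$ for which $(\mathbb E_\mu-\mathbb E_\nu)G(Y)$ is positive at every tie, and another for which it is negative at every tie. The arms $P_\eta,Q_\eta$ do not depend on these choices. Applying (3) to both pairs along a common subsequence gives probes $B,B'$ with

$$P_\eta\succ B\succ Q_\eta\succ B'\succ P_\eta,$$

a contradiction. ∎

### 4.5 The Bellman relation

Lemma 3 concerns averages over a random sequence $Y$. The rewards of an arm are exchangeable, so we cannot simply make it pay a prescribed sequence. We isolate individual sequences by comparing scripts.

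**Theorem 1 (Bellman relation from acyclicity).** *If $\succ$ has no cycle of length four, there are continuous $r:[0,1]\to\mathbb R$ and $\gamma:[0,1]\to[0,1)$ such that (1) holds for all $c\in[0,1]$ and $w\in\Omega$.*

*Proof.* Fix $c\in(0,1)$ and distinct $s,s'\in(0,1)\setminus\{c\}$. As $f(s)\ne f(s')$, there are unique numbers $r,\gamma$ for which the bounded function

$$d=g-r-\gamma f$$

vanishes at the one-term sequences $s$ and $s'$.

*Averages of $d$ vanish.* Take any $X$ containing $s$ and $s'$, and any script containing neither $\{s\}$ nor $\{s'\}$. Consider the vector space of finitely supported signed measures $\sigma$ of total mass zero on the types supported in $X$. On it define

$$\Phi(\sigma)=\int\mathbb E_qf(Y)\,d\sigma(q),\qquad\Psi(\sigma)=\int\mathbb E_q(f-g)(Y)\,d\sigma(q).$$

Each $\sigma$ is a positive multiple of a difference of two test arms. So Lemma 3 says that $\Phi>0$ implies $\Psi\ge0$. The types $[s]$ and $[s']$ give $Y=s$ and $Y=s'$, so some $\sigma_0$ has $\Phi(\sigma_0)>0$.

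If $\Phi(\sigma)=0$, then $\Psi(\sigma_0+t\sigma)\ge0$ for all real $t$, which forces $\Psi(\sigma)=0$. Thus $\Psi$ is a multiple of $\Phi$, and $\mathbb E_qg(Y)$ is an affine function of $\mathbb E_qf(Y)$. Evaluating at $[s]$ and $[s']$ identifies its coefficients as $r$ and $\gamma$. Hence

$$\mathbb E_q\,d(Y)=0\quad\text{for every type $q$ supported in }X.\tag{4}$$

*Individual values of $d$ vanish.* Let $x=x_1\cdots x_n$ have distinct entries in $(0,1)\setminus\{c,s,s'\}$. We show by induction on $n$ that $d(x)=0$. Put $X=\{s,s',x_1,\dots,x_n\}$ and

$$\mathcal S_k=\big\{\{x_1,\dots,x_j\}:1\le j\le k\big\}.$$

For $n=1$, apply (4) to the empty script and the type $[x_1]$.

For $n\ge2$, let $q$ give $x_j$ a probability proportional to $\theta^{n-j}$, where $\theta>0$. Draw one i.i.d. sequence from $q$. Let $Y$ and $Y'$ be its stopped prefixes under $\mathcal S_{n-2}$ and $\mathcal S_{n-1}$. They coincide outside the event $E$ that the first $n-1$ distinct values to appear are $x_1,\dots,x_{n-1}$, in that order. This event has probability

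$$\Pr(E)=\prod_{j=1}^{n-1}\frac{q(x_j)}{1-q(x_1)-\dots-q(x_{j-1})}>0 .$$

Applying (4) to both scripts gives $\mathbb E[d(Y')-d(Y)\mid E]=0$.

The event that the sequence begins with $x$ is contained in $E$ and has probability $\prod_{j\le n}q(x_j)$. As $\theta\to0$ we have $q(x_n)\to1$, so its conditional probability given $E$ tends to 1. On this event $Y'=x$ and $Y=x_1\cdots x_{n-1}$. Therefore $d(x)=d(x_1\cdots x_{n-1})=0$.

*Passing to the limit.* We have proved (1) for $w=xc^\infty$. These sequences are dense in $\Omega$, so (1) holds for all $w$ and all $c\in(0,1)$. Necessarily

$$\gamma(c)=\frac{U(c1^\infty)-U(c0^\infty)}{U(1^\infty)-U(0^\infty)}\ge0,\qquad r(c)=U(c0^\infty)-\gamma(c)\,U(0^\infty).$$

These formulas are continuous on $[0,1]$, so (1) extends to the endpoints. Finally,

$$\gamma(c)^n\big[U(1^\infty)-U(0^\infty)\big]=U(c^n1^\infty)-U(c^n0^\infty)\to0,$$

where $c^n$ denotes $n$ repetitions of $c$. Hence $\gamma(c)<1$. ∎

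### 4.6 The indexable utilities

For sufficiency we use the semi-Markov index theorem (Gittins, Glazebrook and Weber 2011, Chapter 2), in the following form.

**Index theorem.** *Consider finitely many independent arms with countable state spaces, each frozen when not pulled. A pull yields a bounded reward, a new state, and a duration bounded away from zero and infinity, with a joint law that depends only on the arm's state. The reward of a pull starting at time $t$ is discounted by $e^{-t}$. Then it is optimal always to pull an arm maximizing*

$$\sup_{\tau\ge1}\frac{\mathbb E[\text{discounted reward of its next $\tau$ pulls}]}{1-\mathbb E[\exp(-\text{total duration of those pulls})]},$$

*where $\tau$ ranges over stopping times of that arm played alone.*

**Theorem 2 (Characterization).** *For each $K\ge2$, the following are equivalent:*

1. *Some index rule is optimal in every $K$-armed bandit.*
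2. *The relation $\succ$ has no cycle of length four.*
3. *There are continuous $r:[0,1]\to\mathbb R$ and $\gamma:[0,1]\to[0,1)$ with*
$$U(w)=\sum_{t\ge1}\gamma(w_1)\cdots\gamma(w_{t-1})\,r(w_t).$$

*Proof.* Lemma 1 gives 1 ⇒ 2. For 2 ⇒ 3, iterate the relation of Theorem 1, noting that $\max\gamma<1$.

Assume 3. If $H=1$, score each arm by its expected utility. Otherwise $\gamma>0$ everywhere, because $U$ is strictly increasing in its second coordinate. Take an arm's posterior as its state, and let a pull paying $c$ have reward $r(c)$ and duration $-\ln\gamma(c)$. The total discounted reward is then $U$, and the index theorem applies. ∎

Call such a utility *indexable*. The theorem decides indexability for the standard families.

**Corollary.** *Let $v$ be continuous and strictly increasing.*

*(a) No utility with horizon $2\le H<\infty$ is indexable.*

*(b) For positive summable weights $\alpha_t$, the utility $v(\sum_t\alpha_tw_t)$ is indexable if and only if the weights are geometric and $v$ is affine on the range of the sum.*

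*(c) Let $N\ge1$ be a random integer with $\Pr(N\ge2)>0$ and $\mathbb E|v(N)|<\infty$. The utility $\mathbb E\,v(w_1+\dots+w_N)$ is indexable if and only if $N$ is geometric and, on $[0,\infty)$, $v(z)$ is an affine function of $z$ or of some $e^{\theta z}$.*

*Proof.* The sufficiency claims follow by checking (1). For necessity, note that $\gamma>0$ in all three cases.

(a) The right side of (1) depends on $w_H$ and the left side does not.

(b) Normalize $\sum_t\alpha_t=1$. By (1), the linear form $\sum_t\alpha_{t+1}w_t$ is constant on the level sets of $\sum_t\alpha_tw_t$ in $\Omega$. The forms are therefore proportional, and $\alpha_t=(1-\beta)\beta^{t-1}$ for some $\beta\in(0,1)$. Now

$$v((1-\beta)c+\beta z)=r(c)+\gamma(c)\,v(z)\qquad(c,z\in[0,1]).$$

Integrating over $c$ shows that $v$ is continuously differentiable. Choose $c$ with $v'(c)>0$. Differentiating in $z$ at $z=c$ gives $\gamma(c)=\beta$. Hence $v'$ is invariant under the contraction $z\mapsto(1-\beta)c+\beta z$, and so is constant.

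(c) Let $p_n=\Pr(N=n)$. Moving reward between $w_n$ and $w_{n+1}$ changes only the $n$th partial sum of $w$. So (1) implies that $p_{n+1}v(c+z)-\gamma(c)p_nv(z)$ is constant in $z\in(0,n)$. Taking $c=0$ gives $p_{n+1}=\gamma(0)p_n$. Then $\gamma(0)v(c+z)-\gamma(c)v(z)$ is constant in $z\ge0$. As in (b), $v$ is continuously differentiable, and $\gamma(0)v'(c+z)=\gamma(c)v'(z)$. It follows that $v'(0)\neq0$ and $v'(0)v'(c+z)=v'(c)v'(z)$. Thus $v'(z)=v'(0)e^{\theta z}$ for some real $\theta$. ∎

### 4.7 Bernoulli arms

Our scripts used many reward values. We now restrict attention to *Bernoulli arms*, which we identify with finitely supported priors on a success probability $\theta$. For additive utilities the conclusion survives, with no regularity condition.

**Theorem 3 (Additive utilities).** *Let $U(w)=\sum_t\alpha_tw_t$, with summable weights that are positive up to the horizon and zero afterwards. Unless $\alpha_t=\alpha_1\beta^{t-1}$ for some $\beta\in[0,1)$, there are three Bernoulli arms that form a cycle under $\succ$.*

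*Proof.* Suppose there is no such cycle. For $s\ge0$ let $\phi_s(\theta)=\sum_{t\ge1}\alpha_{s+t}\theta^{t-1}$, and set $\phi_\infty=0$ and $\alpha_\infty=0$. From now on $s$ ranges over the compact set $\{1,2,\dots,\infty\}$. Put

$$\rho_s=\frac{\alpha_1-\alpha_{s+1}}{\alpha_1+\dots+\alpha_s},\qquad\rho=\max_s\rho_s\in(0,1],\qquad S^*=\{s:\rho_s=\rho\}.$$

Fix $\lambda\in(0,1)$. Define $a\in(0,1)$ and $b=1-a$ by $a(1-\lambda)=b\lambda\rho$. For $0<q<\min(a,\lambda)$, real $z$ and small $\varepsilon>0$, consider the arms

$$L=\delta_\lambda,\qquad Q=a\delta_1+b\delta_0,\qquad P=(1-\varepsilon)Q+\varepsilon\delta_q+\varepsilon z(\delta_1-\delta_0).$$

*Comparisons with $L$.* After a failure of $P$, all its remaining types are worse than $L$. After one or more successes and no failure, its posterior mean exceeds $\lambda$. Pulling it is then optimal, since the result can be ignored. So it suffices to consider policies that start $P$ at a fixed time, or never, and keep it until its first failure. Starting at time $s+1$ gains $\int(\theta-\lambda)\phi_s\,dP$ over always pulling $L$. Therefore

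$$\Delta(P,L)=\min_s\int h_s\,dP,\qquad h_s(\theta)=(\theta-\lambda)\big(\phi_0(\theta)-\phi_s(\theta)\big).$$

The same formula holds for $Q$, where

$$\int h_s\,dQ=(\alpha_1+\dots+\alpha_s)\big[a(1-\lambda)-b\lambda\rho_s\big].$$

Thus $Q$ is tied with $L$, and the minimum is attained exactly on $S^*$. Raising $a$ slightly gives $Q\succ L$, and lowering it gives $L\succ Q$. By compactness and continuity in $s$,

$$\Delta(P,L)=\varepsilon\min_{s\in S^*}\big[h_s(q)+z\kappa_s\big]+o(\varepsilon),\tag{5}$$

where $\kappa_s=h_s(1)-h_s(0)\ge(1-\lambda)\alpha_1$ for $s\in S^*$.

*Comparison of $P$ with $Q$.* Measure regret against an agent who knows both types. One pull of $Q$ reveals which arm is best. At time $t$ it incurs regret $bm'\alpha_t$, where $m'$ is the current mean of $P$, while a pull of $P$ incurs $a(1-m')\alpha_t$. After $P$ fails we have $m'\le q<a$, so it is optimal to try $Q$ at once.

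Let $m$ be the prior mean of $P$. Starting with $Q$ has regret $bm\alpha_1$. Keeping $P$ until its first failure, at time $T$, and then trying $Q$ has regret

$$a\,\mathbb E\alpha_T+b\,\mathbb E[\theta\alpha_{T+1}]=\int(1-\theta)\phi_0(\theta)\,dP-b(1-m)\alpha_1 .$$

The only other way to start with $P$ is to try $Q$ after $n\ge1$ initial successes. This improves the value by at most

$$\varepsilon\sum_{t>n}\alpha_t-P(\{1\})\,b\,\alpha_{n+1}.$$

For each fixed $n$ this is nonpositive when $\varepsilon$ is small, and the tail sums tend to zero. So the best improvement is $o(\varepsilon)$, and

$$\Delta(P,Q)=\varepsilon\big[b\alpha_1-(1-q)\phi_0(q)+z\alpha_1\big]+o(\varepsilon).\tag{6}$$

*Conclusion.* The coefficients of $\varepsilon$ in (5) and (6) are continuous and strictly increasing in $z$, and each has a root. If the roots differed, some $z$ would give $L\succ P\succ Q$ or $Q\succ P\succ L$ for small $\varepsilon$. A slight change of $a$ in $Q$ alone would then close a cycle.

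So the roots agree. That is, for each $q\in(0,\min(a,\lambda))$ some $s\in S^*$ satisfies

$$\alpha_1h_s(q)=\kappa_s\big[b\alpha_1-(1-q)\phi_0(q)\big].$$

One $s$ serves for uncountably many $q$. Both sides are analytic on $(-1,1)$, so they agree on that whole interval. At $q=\lambda$ the left side vanishes, giving

$$\phi_0(\lambda)=\frac{b\alpha_1}{1-\lambda}=\frac{\alpha_1}{1-(1-\rho)\lambda}.$$

Since $\lambda$ was arbitrary and $\rho$ does not depend on it, $\alpha_t=\alpha_1(1-\rho)^{t-1}$. ∎

Without additivity, Bernoulli arms behave differently. The following utility doubles the value of a success that follows another success, even when the two come from different arms.

**Theorem 4 (An index without recursion).** *Let $0<\beta\le1/10$ and*

$$U(w)=\sum_{t\ge1}\beta^{t-1}w_t(1+w_{t-1}),\qquad w_0=0.$$

*Then $U$ violates (1) already on $\{0,1\}^{\mathbb N}$, but one index rule is optimal in every bandit with Bernoulli arms.*

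The proof is in the Supplement. The idea is that an optimal agent need only change arms after a failure, and at those moments the utility starts afresh.

## 5 Discussion

### 5.1 Index-based algorithms

The cycles above are strict. For each non-indexable utility there are therefore four instances and a constant $\delta>0$ such that every index rule loses at least $\delta$ on one of them.

Independent random scores, as in Thompson sampling, do not escape this. Every realization of the four scores errs on some instance, so the expected loss is at least $\delta/4$ on one of them. The constant may be very small, and our results do not bear on asymptotic optimality.

### 5.2 What is not covered

We treat expected utilities that are strictly increasing up to the horizon. This leaves out criteria that are nonlinear in the law of the rewards, such as conditional value at risk, and weakly increasing utilities, such as the largest reward. Our cycles use finitely supported priors, so an index could still be optimal within a particular parametric family. For Bernoulli arms, we have not classified the non-additive utilities. Theorem 4 shows that the answer there differs from (1).

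## 6 Conclusion

Among continuous, strictly increasing utilities of rewards in $[0,1]$, an index theorem holds exactly for reward sums with reward-dependent discounting. The absence of cycles among first pulls in two-armed bandits is enough to force this form on the entire reward sequence.

## References

Banks, J. S., and Sundaram, R. K. 1994. Switching costs and the Gittins index. *Econometrica* 62.

Berry, D. A., and Fristedt, B. 1985. *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall.

Cohen, S. N., and Treetanthiploet, T. 2022. Gittins' theorem under uncertainty. *Electronic Journal of Probability* 27.

Denardo, E. V.; Park, H.; and Rothblum, U. G. 2007. Risk-sensitive and risk-neutral multiarmed bandits. *Mathematics of Operations Research* 32.

Epstein, L. G. 1983. Stationary cardinal utility and optimal growth under uncertainty. *Journal of Economic Theory* 31.

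Gittins, J.; Glazebrook, K.; and Weber, R. 2011. *Multi-armed Bandit Allocation Indices*, 2nd edition. Wiley.

Gittins, J. C., and Jones, D. M. 1974. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*. North-Holland.

Koopmans, T. C. 1960. Stationary ordinal utility and impatience. *Econometrica* 28.

Kreps, D. M., and Wilson, R. 1982. Sequential equilibria. *Econometrica* 50.

Lattimore, T. 2016. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In *COLT*.

Olszewski, W., and Weber, R. 2015. A more general Pandora rule? *Journal of Economic Theory* 160.

Pitis, S. 2019. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. In *AAAI*.

Rothkopf, M. H., and Smith, S. A. 1984. There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Operations Research* 32.

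Scully, Z., and Terenin, A. 2025. The Gittins index: A design principle for decision-making under uncertainty. arXiv:2506.10872.

Sonin, I. M. 2008. A generalized Gittins index for a Markov chain and its recursive calculation. *Statistics & Probability Letters* 78.

## Supplement

Here we prove Theorem 4. Write $R_t=w_t(1+w_{t-1})\in[0,2]$.

### The utility violates (1)

We have $U(1w)=1+\beta(U(w)+w_1)$. Relation (1) would make $w_1$ an affine function of $U(w)$ on binary sequences. This is impossible, because $w_1$ takes exactly two values and $U$ takes more.

### Some optimal policy stays with a winner

Let $x$ be the list of posteriors, with means $m_k$. Let $x^{k+}$ and $x^{k-}$ be its updates after a success and a failure of arm $k$, and let $m_k^\pm$ be that arm's updated means. Outcomes of probability zero are omitted throughout. If the previous reward was $e\in\{0,1\}$, the optimal value is

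$$W_e(x)=\max_k\,[e\,m_k+F_k(x)],\qquad F_k(x)=m_k+\beta\big[m_kW_1(x^{k+})+(1-m_k)W_0(x^{k-})\big].$$

The posterior after a success stochastically dominates the prior. So the success probabilities of arm $i$ under $x$ and $x^{i+}$ can be coupled with mean distance $d=m_i^+-m_i$. Under any fixed policy, the first $t$ rewards then differ with probability at most $td$. The expected payoff from time 2 onward changes by at most

$$2d\sum_{t\ge2}t\beta^{t-1}\le d/2.\tag{7}$$

Hence a success of arm $i$ raises $F_i$ by at least $d/2$, and raises each other $F_k$ by at most $d/2$. In particular, it does not decrease any difference $F_i-F_k$.

A success also changes $W_0$ by at most $3d/2$. The same bound applies to a failure with $m_i-m_i^-$ in place of $d$, and $(1-m_i)(m_i-m_i^-)=m_id$. Since a free observation cannot hurt,

$$0\le m_iW_0(x^{i+})+(1-m_i)W_0(x^{i-})-W_0(x)\le3d.\tag{8}$$

Now let $i$ maximize $F_k(x)$, with $m_i>0$, and let $j$ maximize $m_k$. We claim that $m_i^+\ge m_j$. Suppose not, and put $D=F_i(x)-F_j(x)\ge0$. Then

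$$W_1(x^{i+})\le W_0(x^{i+})+m_j,$$

$$W_1(x^{j+})\ge m_j+F_j(x^{j+})\ge m_j+W_0(x^{j+})-D.$$

Combining these with (8), for arms $i$ and $j$ respectively, gives

$$F_i(x)\le m_i+\beta\big[W_0(x)+3(m_j-m_i)+m_im_j\big],$$

$$F_j(x)\ge m_j+\beta\big[W_0(x)+m_j^2-D\big].$$

Subtracting yields $(1-\beta)D\le-(1-3\beta)(m_j-m_i)<0$, a contradiction.

So after a success, arm $i$ maximizes both $F_k$ and $m_k$, and therefore attains the maximum defining $W_1$. The argument repeats after each further success. Thus some optimal policy never changes arms after a success.

### An index rule is optimal

Consider an auxiliary bandit in which a success is doubled when the *same arm's* previous pull was a success. This is an ordinary discounted Markov bandit. An arm's state is its posterior together with its last outcome, initially 0. Policies that stay with a winner have the same value in both problems. By the preceding part, the auxiliary optimum is at least the true optimum.

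When an arm with posterior $P$ has last outcome 0, its auxiliary Gittins index, multiplied by $1-\beta$, is

$$I(P)=\sup_{\tau\ge1}\frac{\mathbb E_P\sum_{t\le\tau}\beta^{t-1}R_t}{\mathbb E_P\sum_{t\le\tau}\beta^{t-1}}.$$

With last outcome 1 the index is at least as large.

For a fixed stopping rule and $\lambda\in[0,2]$, consider $\mathbb E_P\sum_{t\le\tau}\beta^{t-1}(R_t-\lambda)$. Updating $P$ on a success raises the first term by $d$. By the coupling behind (7), it changes the remaining terms by at most $d/2$ in total. So $I$ does not decrease after a success.

The rule that maximizes $I$, breaking ties by lowest label, therefore stays with a winner. It always pulls an arm of largest auxiliary index, so by the index theorem it attains the auxiliary optimum. Its true value is the same, and hence it is optimal. ∎
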